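\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\WF}{\operatorname{WF}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\bf Local H\"older observability from any open set for nonautonomous quasilinear wave equations with one chosen input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $u_{tt}-c^2(t,x,u)\Delta u=f(t,x,u)+h$ on a closed connected manifold of dimension at least two, with smooth coefficients, $f(t,x,0)=0$ and $c_u(t,x,0)\ne0$. Let $\omega$ be any nonempty open set, and suppose that the integral of $\min_xc(t,x,0)$ over the observation time exceeds twice the largest distance to $\omega$. We construct one input $h$, supported over $\omega$ and arbitrarily small in a prescribed $C^s$ norm, for which the values of $u$ over $\omega$ determine all small smooth initial data. The determination is H\"older stable under an a priori bound on finitely many derivatives of the data. No geometric control, convexity or analyticity is assumed. Examples show that neither the nonlinearity nor the input can be dropped.
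\end{abstract}

{\bf 2020 MR Subject Classification:}\quad 35L72, 93B07, 35R30

\section{Introduction}

Let $M$ be a smooth compact connected Riemannian manifold without boundary, of dimension $n\ge2$, and let $\omega\subset M$ be open and nonempty. We study the equation
\begin{equation}\label{eq}
u_{tt}-c^2(t,x,u)\Delta u=f(t,x,u)+h(t,x)
\end{equation}
with the initial condition
\begin{equation}\label{ic}
t=t_0:\quad (u,u_t)=(\varphi,\psi).
\end{equation}
The functions $c>0$ and $f$ are real and smooth, and
\begin{equation}\label{gnl}
f(t,x,0)=0,\qquad c_u(t,x,0)\neq0\qquad\text{for all }(t,x).
\end{equation}
The input $h$ is known and supported in $\Omega=(t_0,t_0+T)\times\omega$. The \emph{observability problem} asks whether $u|_\Omega$ determines $(\varphi,\psi)$, and with what stability. We work near the equilibrium $u=0$.

On an interval of length $L$ observed at one end, Guo and Wang \cite{GW}, extending Li \cite{Li}, proved exact observability of small $C^2$ solutions when
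\begin{equation}\label{time}
\int_{t_0}^{t_0+T}\min_x c(t,x,0)\,dt>2L .
\end{equation}
This condition lets a signal travel to the farthest point and back. It makes sense on $M$ with
\[
L=\max_{x\in M}\operatorname{dist}(x,\omega).
\]
Their proof exchanges the roles of $t$ and $x$, which is possible only in one dimension. We ask what \eqref{time} implies when $n\ge2$.

For linear equations it implies little. Exact observability is governed by the geometric control condition, that every ray meets the observed region \cite{BLR}. For autonomous equations, \eqref{time} gives uniqueness \cite{Tataru} and logarithmic stability \cite{LL}, and the logarithm cannot be improved in general \cite{Lebeau}. With time-dependent potentials, unique continuation can fail \cite{AB}, and observability can fail even under geometric control \cite{LLZ}. The positive results for general nonautonomous equations use pseudoconvex weights or curvature bounds; see \cite{JS} and its references. For semilinear equations, see the unique continuation theorems under geometric control and analyticity in \cite{LLo}.

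We show that \eqref{time} is enough for the nonlinear equation \eqref{eq} if the input is well chosen. Under \eqref{gnl} and \eqref{time} there is a single input $h$, as small as we wish in a given $C^s$ norm, such that
\begin{equation}\label{main}
\|(\varphi_1-\varphi_2,\psi_1-\psi_2)\|_{C^2\times C^1}\le C\,\|u_1-u_2\|_{L^2(\Omega)}^{\theta}
\end{equation}
for any two solutions with this input and with small smooth data (Theorem \ref{thm}). Here $\theta>0$, and $C$ depends on a bound for a higher norm of the data. Rays may be trapped away from $\omega$, and no unique continuation property of the linearized equation is needed. Unlike \cite{GW}, we obtain a conditional H\"older estimate, we observe in the interior, and we do not let $c$ and $f$ depend on derivatives of $u$.

Several ideas come from elsewhere. That one input can distinguish all states of a nonlinear system is known in finite dimensions \cite{Sussmann}. Three interacting waves can emit a fourth \cite{RR}. Kurylev, Lassas and Uhlmann \cite{KLU} used such interactions to recover Lorentzian metrics, and Feizmohammadi, Lassas and Oksanen \cite{FLO} treated quasilinear equations with three waves. These are the closest earlier works; they prove uniqueness from the responses to all small sources. H\"older stability for a semilinear coefficient, with a known metric and many sources, is proved in \cite{LLPT}. For linear inverse problems, many experiments are packed into one source in \cite{HLO,FK}. We pass from a linearized estimate to a nonlinear one by interpolation, as in \cite{SU}.

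The difficulty here is that the rays depend on the unknown solution. The input is fixed in advance, so narrow beams cannot be aimed at a common point, and all experiments must be run at once. We use two broad waves to create a moving grating, which reflects narrow beams without any aiming. We then show that finitely many gratings determine the speed $c(t,x,u(t,x))$ stably.

Section 2 explains why the hypotheses are needed. Section 3 computes the response of semiglobal solutions to oscillating inputs. Theorem \ref{thm} is stated and proved in Section 4, and Section 5 contains remarks. From now on $t_0=0$ and $Q=[0,T]\times M$, and $C$ denotes constants that may change from line to line.

\section{Features of observability in several space dimensions}

1) \emph{Linear equations do not satisfy \eqref{main} in general.} The input cancels in the difference of two solutions. Let $M=S^n\subset\mathbb R^{n+1}$, $c=1$, $f=0$, and let $\overline\omega$ miss the circle $x_1^2+x_2^2=1$. Then
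\begin{equation}\label{sphere}
\Re\big(e^{it\sqrt{m(m+n-1)}}(x_1+ix_2)^m\big),\qquad m\in\mathbb N,
\end{equation}
is a solution which is exponentially small in $\Omega$ as $m\to\infty$. Multiplied by a fixed large negative power of $m$, it violates \eqref{main} under any a priori bound on finitely many derivatives, for every $T$.

2) \emph{The nonlinearity alone is not enough.} In the same geometry \eqref{main} fails for $h=0$; see Remark \ref{noinput}.

3) \emph{The bound $2L$ cannot be lowered.} Suppose that $c(t,x,0)$ depends only on $t$ and that its integral over $[0,T]$ is less than $2L$. Let $t_*$ halve this integral, and let $\operatorname{dist}(x_*,\omega)=L$. Let $u^*\ne0$ be a small smooth solution with no input, whose data at time $t_*$ are supported very near $x_*$. For a small input $h$, let $u_1$ have the initial data of $u^*$ and let $u_2$ have zero data. By finite speed of propagation, $u^*$ and $u_2$ have disjoint supports for $t\le t_*$, so $u_1=u^*+u_2$ there. Hence $u_1-u_2$ is supported near the double light cone with vertex $(t_*,x_*)$, and vanishes in $\Omega$.

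The mechanism behind the positive result is as follows. Two waves with phases $\phi_1,\phi_2$ modulate the speed with the phase $\Phi=\phi_1+\phi_2$. A third wave with covector $\zeta$ is partly reflected where $\zeta+d\Phi$ is characteristic, as in Bragg reflection. We arrange that this happens at exactly one point of its ray and that the reflected ray returns to $\Omega$. The observation then reveals the map from incident rays to reflected rays.

\section{Semiglobal solutions and their response to oscillating inputs}

In Sections 3 and 4 we assume \eqref{gnl} and \eqref{time}.

\begin{lem}{\bf (Semiglobal solution)}\label{wp}
If $\|(\varphi,\psi)\|_{C^{n+5}}+\|h\|_{C^{n+5}}$ is small enough, then \eqref{eq}--\eqref{ic} has a unique $C^2$ solution on $Q$, and
\begin{equation}\label{tame}
\|u\|_{C^j(Q)}\le C_j\big(\|(\varphi,\psi)\|_{C^{j+n+3}}+\|h\|_{C^{j+n+3}}\big),\qquad j\ge2 .
\end{equation}
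If $u,\tilde u$ are solutions with inputs $h,\tilde h$ and $C^2$ norms at most $1$, then $v=u-\tilde u$ satisfies, for each $t'\in[0,T]$,
\begin{equation}\label{diff}
\|v\|_{H^1(Q)}\le C\big(\|(v,v_t)(t')\|_{H^1\times L^2}+\|h-\tilde h\|_{L^2(Q)}\big).
\end{equation}
\end{lem}

The first part is the classical energy method with Moser's inequalities \cite[Chapter 16]{Taylor}. The second is the energy estimate for $v$, which solves a linear wave equation with a $C^1$ speed and a bounded potential.

Fix an integer $k$, large in terms of $n$, and put $a_0(t,x)=c(t,x,0)$. A speed $a(t,x)$ is \emph{admissible} if $\|a-a_0\|_{C^k(Q)}\le\delta_1$. A solution $u$ is admissible if $\|u\|_{C^k(Q)}\le\delta_1$ and its speed $c(t,x,u)$ is admissible. The number $\delta_1\le1/2$ will be decreased finitely many times.

For covectors $\zeta=(\tau,\xi)$ at $z=(t,x)$ put
\[
\la\zeta,\zeta'\ra=\tau\tau'-a^2\xi\cdot\xi',\qquad p(\zeta)=\la\zeta,\zeta\ra .
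\]
A \emph{ray} is a null bicharacteristic of $p$, parametrized by $t$. A null covector is \emph{positive} if $\tau=-a|\xi|\ne0$. Positive rays are the trajectories in $T^*M$ of the Hamiltonian $a|\xi|$.

The metric $a_0^2dt^2-|dx|^2$ is globally hyperbolic, and we use the following facts from \cite{BEE}. Points that are causally but not chronologically related are joined by a null geodesic. A causal curve has chronologically related endpoints if it is not a null geodesic, or if it extends beyond a pair of conjugate points. The null cut function is lower semicontinuous.

Choose $t_*$ that halves the integral in \eqref{time}, and put $\Sigma=\{t_*\}\times M$. Let $t'\in(0,T)$, $t'\neq t_*$. A positive covector at a point of $\Sigma$ is \emph{$t'$-good} if its ray, for the speed $a_0$, lies over $\omega$ at time $t'$ and is achronal from $t_*$ to slightly beyond $t'$. This is an open condition.

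The strength of the interaction of three waves will be given by
\begin{equation}\label{coef}
\mathcal C=\big((c^2)_u\big)^2\sum_{l=1}^3\frac{(|\xi_i|^2+|\xi_j|^2)(|\xi_i+\xi_j|^2+|\xi_l|^2)}{p(\zeta_i+\zeta_j)}+(c^2)_{uu}\sum_{l=1}^3|\xi_l|^2,
\end{equation}
where $\{i,j,l\}=\{1,2,3\}$.

\begin{lem}{\bf (Resonant quadruples)}\label{quad}
Let $z_*\in\Sigma$, $u=0$ and $a=a_0$.

{\rm(i)} There are $t_-<t_*<t_+$ and nonempty open cones $\Gamma_\pm$ of $t_\pm$-good covectors at $z_*$.

{\rm(ii)} For any such cones there are pairwise nonparallel covectors $\zeta_1,-\zeta_2,\zeta_3\in\Gamma_-$ and $\zeta_4\in\Gamma_+$ with
\[
\zeta_1+\zeta_2+\zeta_3=\zeta_4,\qquad \mathcal C\ne0,
\]
and a second such quadruple of the form $(\zeta_1',\zeta_2',\kappa\zeta_3,\zeta_4)$ with $\kappa>1$.
\end{lem}

\begin{proof}
(i) By \eqref{time}, $z_*$ is in the chronological future of some $(t',x')\in\Omega$, with $x'$ different from the position of $z_*$. Increase $t'$ to the last value for which $(t',x')$ is in the causal past of $z_*$. The two points are then joined by an achronal null geodesic. Its covector at $z_*$ is $t_-$-good for $t_-$ slightly larger than $t'$. Reversing time gives $\Gamma_+$.

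(ii) Take a three-dimensional space containing two nonparallel covectors, one from each cone. Its positive null directions, with one exception, are parametrized by a quadratic polynomial $e(y)$, $y\in\mathbb R$. There are disjoint open intervals $Y_\pm$ with $e(Y_\pm)\subset\Gamma_\pm$. For distinct $y_1,\dots,y_4$ put
\[
\zeta_4=e(y_4),\qquad \zeta_l=\ell_l\,e(y_l),\qquad \ell_l=\frac{(y_4-y_i)(y_4-y_j)}{(y_l-y_i)(y_l-y_j)} .
\]
Lagrange's interpolation formula gives $\zeta_1+\zeta_2+\zeta_3=\zeta_4$.

The coefficient $\mathcal C$ is a rational function of $(y_1,\dots,y_4)$. Let $y_2=y_1+\epsilon$, $y_4=y_3+\epsilon$ and $\epsilon\to0$. Then $(\ell_1,\ell_2,\ell_3)\to(1,-1,1)$. In the first sum of \eqref{coef} the term $l=3$ is unbounded, and all other terms stay bounded. Since $c_u\ne0$, $\mathcal C$ is not identically zero. So we can choose $y_1<y_2<y_3$ in $Y_-$ and $y_4\in Y_+$ with $\mathcal C\neq0$, and then $\ell_1,-\ell_2,\ell_3>0$. As $\ell_3$ is strictly monotone in $y_1$, a small change of $y_1$ gives the second quadruple.
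\end{proof}

Fix one quadruple, and let $\gamma_j$ be the ray through $(z_*,\zeta_j)$. Put $t_1=t_2=t_3=t_-$ and $t_4=t_+$. Let $x_j\in\omega$ and $\tau_j^0$ be the position and the time frequency of $\gamma_j$ at time $t_j$. For a small $\eps_1>0$, restrict $\gamma_1,\gamma_2,\gamma_3$ to $[t_-,t_*+\eps_1]$ and $\gamma_4$ to $[t_*-\eps_1,t_+]$. Goodness has three consequences.

(a) The projections of $\gamma_1,\gamma_2,\gamma_3$ meet one another only at $z_*$.

(b) There is an open set $D\ni(t_+,x_4)$ which contains the past of each of its points for every admissible speed, and whose closure misses the final points of $\gamma_1,\gamma_2,\gamma_3$. Indeed, these points are not in the causal past of $(t_+,x_4)$, since $\gamma_4$ is the only causal curve from $z_*$ to that point. Take for $D$ the chronological past of a slightly later point for a slightly larger speed.

(c) Near the projection of $\gamma_j$ there is a smooth real solution $\phi_j$ of $p(d\phi_j)=0$ whose differential along it is the covector of $\gamma_j$, with $\phi_j(z_*)=0$. Indeed, prolong the ray slightly beyond time $t_j$ to a point $o$. No point of $\gamma_j$ is conjugate to $o$. So the light cones with vertices on the $t$-line through $o$ foliate a neighbourhood of the ray, and an affine function of the time of the vertex will do.

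Put $\Phi=\phi_1+\phi_2$ and $\Theta=\Phi+\phi_3-\phi_4$, so that $d\Theta(z_*)=0$. We may assume that
\begin{equation}\label{trans}
\frac{d}{dt}\,p(\zeta+d\Phi)\ne0\ \text{ along }\gamma_3\text{ at }z_*,\qquad \det\Theta''(z_*)\ne0 .
\end{equation}
For the first condition, replacing $\phi_1$ by $\phi_1+\alpha\phi_1^2$ changes the derivative by a nonzero multiple of $\alpha\la\zeta_1,\zeta_3\ra\la\zeta_1,\zeta_4\ra$. For the second, note that $p(d\Phi+d\phi_3)=2\la d\phi_4,d\Theta\ra+p(d\Theta)$. By the first condition, $\Theta''(z_*)$ therefore does not annihilate the tangent vector of $\gamma_4$. Add a small quadratic form to $\phi_4(t_*,\cdot)$ and solve the eikonal equation again. This changes $\Theta''(z_*)$ by an arbitrary small symmetric form annihilating that tangent vector, and a generic choice makes it invertible.

Let $\phi_j^0=\phi_j(t_j,\cdot)$. For an admissible speed $a$, let $\phi_j$ be the solution of its eikonal equation with the same datum $\phi_j^0$ and the same sign of $\partial_t\phi_j$. If $\delta_1$ is small, it exists on a fixed neighbourhood of the ray.

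For $\rho\in T^*M$ near $\rho_3=(x_3,d\phi_3^0(x_3))$, follow the positive ray that starts from $\rho$ at time $t_-$. By \eqref{trans} it has exactly one point $(z,\zeta)$ near $(z_*,\zeta_3)$ at which $\zeta+d\Phi(z)$ is null. Follow the ray through $(z,\zeta+d\Phi(z))$ up to time $t_+$, and call its endpoint $\B_a(\rho)\in T^*M$. We call $\B_a$ the \emph{reflection map}.

We need its variation along a segment $a+\mu w$, $0\le\mu\le1$, of admissible speeds. Differentiating the flows and implicit equations that define it gives
\begin{equation}\label{dep}
|\partial_\mu^j\B|\le C\|w\|_{C^5}^j,\qquad j=1,2 .
\end{equation}
For a positive covector $\zeta$ at $z=(t,x)$ let
\[
I_{t'}(z,\zeta)=\int_{t'}^{t}w\,|\xi|\,dt,
\]
the integral being taken along its ray. Let $\mathbf d$ be the differential in $(\rho,\mu)$. Hamilton's equations and Euler's identity give $\frac d{dt}(\xi\cdot\mathbf dx)=w|\xi|\,\mathbf d\mu$ along rays. We integrate over the two parts of the broken ray, with $\rho=(x_-,\xi_-)$ and $\B(\rho)=(x_+,\xi_+)$:
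\begin{equation}\label{action}
\begin{gathered}
\xi_+\cdot\mathbf dx_+-\xi_-\cdot\mathbf dx_-=\mathbf d[\Phi(z)]+\mathcal H\,\mathbf d\mu,\\
\mathcal H=I_{t_-}(z,\zeta)-I_{t_+}(z,\zeta+d\Phi(z))-(\partial_\mu\Phi)(z).
\end{gathered}
\end{equation}
The exterior derivative of this identity shows that $\B_a$ is symplectic, hence a diffeomorphism near $\rho_3$, and that
\begin{equation}\label{ham}
|\partial_\rho\mathcal H|\le C|\partial_\mu\B| .
\end{equation}

We now define the oscillating inputs. Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. Let $g_j$ be Schwartz functions with $\hat g_j\in C_c^\infty(\mathbb R)$ equal to $1$ near $\tau_j^0$. For $j=1,2$ let $\beta_j\in C_c^\infty(\omega)$ equal $1$ near $x_j$, and put
\[
h_j=\chi(t-t_j)\,g_j(\lambda(t-t_j))\,\beta_j(x)\,e^{i\lambda\phi_j^0(x)} .
\]
For $j=3,4$ and $\rho=(y,\eta)$ near $(x_j,d\phi_j^0(x_j))$, define $h_{j,\rho}$ in local coordinates by the same formula, with the amplitude and the phase
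\[
\beta\big((x-y)/r\big),\qquad \phi_j^0(x)+(\eta-d\phi_j^0(y))\cdot x .
\]
Here $\beta\in C_c^\infty(\mathbb R^n)$ and $\beta(0)=1$. We keep the names $\phi_3,\phi_4$ for the eikonal solutions with these data. Let $\mathcal U$ be a closed coordinate cube centred at $\rho_3$, let $Z_r=\mathcal U\cap\sqrt r\,\mathbb Z^{2n}$, and put
\begin{equation}\label{input}
h_{\lambda,r}=2\Re\Big(\eps h_1+\eps h_2+\eps^3\sum_{\rho\in Z_r}h_{3,\rho}\Big),\qquad \eps=\lambda^{-\sigma}.
\end{equation}
The functions $h_{4,\rho}$ will serve as detectors. The following are taken small, in this order: a neighbourhood $V$ of $z_*$, the supports of $\chi$ and $\hat g_j$, the supports of $\beta_1,\beta_2$, the cube $\mathcal U$, and $\delta_1$. A quadruple with all these choices is called a \emph{test}.

Consider families of smooth functions indexed by a sequence $\lambda\to\infty$, with each $C^j$ norm polynomially bounded. A family is \emph{slow} if each $C^j$ norm is at most $\lambda^{o(1)}$, and \emph{negligible} if each is $O(\lambda^{-\infty})$. By interpolation it is enough to check negligibility in $L^2$. We write $\WF$ for the semiclassical wave front set with parameter $1/\lambda$, including its points at fibre infinity \cite[Appendix E]{DZ}. For a slow family it lies in the zero section. If two families have bounded wave front sets, that of their product lies in the fibrewise sum.

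\begin{lem}{\bf (Linear waves)}\label{lin}
Let $a$ be a slow family of admissible speeds converging in $C^{k-1}$. Let $P$ be $\partial_t^2-a^2\Delta$ plus lower order terms with slow, uniformly bounded coefficients. Let $r\to0$ with $1/r$ slow. Suppose that $Pv=F$ and that $v=0$ near $t=0$.

{\rm(i)} Let $F=h_1$, $h_2$ or $h_{3,\rho}$. From the end of the support of $F$ until time $t_*+\eps_1$,
\[
v=\lambda^{-2}b_je^{i\lambda\phi_j}+\text{negligible}.
\]
The amplitude $b_j$ is slow and supported on the rays issued from the support of the initial amplitude. On the rays where the latter equals $1$, $|b_j|\ge1/C$. The same holds for $h_{4,\rho}$ with time reversed.

{\rm(ii)} $\WF(v)$ lies in the union of the zero section, $\WF(F)$, and the forward rays of the limit speed issued from the null points of $\WF(F)$.
\end{lem}

\begin{proof}
These are the usual constructions; we check that slow coefficients are allowed. In the differentiated energy estimates, ray equations and transport equations, high derivatives of the coefficients occur only in the source terms. So all constants are at most $\lambda^{o(1)}$, phases and symbols are slow, and each step of an asymptotic expansion gains $\lambda^{-1+o(1)}$.

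(i) By Duhamel's formula $v=\int\chi(t'-t_j)g_j(\lambda(t'-t_j))v^{t'}dt'$. Here $v^{t'}$ vanishes at time $t'$ and its velocity there is the spatial factor of $F$. For a short time, geometrical optics gives $v^{t'}=\lambda^{-1}\sum_\pm b_\pm^{t'}\exp(i\lambda\phi_\pm^{t'})$ up to a negligible term. Put $t'=t_j+s/\lambda$; only $|s|\le\lambda^{1/10}$ matters. We have $\partial_{t'}\phi_\pm^{t'}=-\tau_\pm$, where $\tau_\pm$ is the initial time frequency of the ray. After Taylor expansion in $t'$, each term is a multiple of a derivative of $\hat g_j$ at $\tau_\pm$. For one sign all these vanish. For the other the leading factor is $\hat g_j=1$. The surviving wave is continued by the transport equations as long as $\phi_j$ is smooth.

(ii) At nonzero points that are not null, use the elliptic parametrix. Now take a null point whose backward ray misses $\WF(F)$. By solving transport equations along the Hamilton field of $p$ we obtain a pseudodifferential operator $A$, elliptic at that point and microlocalized near the ray, such that $[P,A]v$ is negligible up to a slightly later time. Then $PAv$ is negligible there, and so is $Av$ by the energy estimate.
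\end{proof}

\begin{lem}{\bf (Observation of the reflection map)}\label{key}
Each quadruple of Lemma \ref{quad} gives a test with the following property. Let $\sigma$ be large in terms of $n$, let the integer $K$ be large in terms of $\sigma$ and the test, and let $\lambda\ge K^K$, $r=\lambda^{-1/K}$. Let $u^1,u^2$ be smooth admissible solutions, with speeds $a_1,a_2$ and with
\[
\|u^i\|_{C^K(Q)}\le\lambda^{1/K}.
\]
Let $\tilde u^i$ be a solution with $\|\tilde u^i\|_{C^2}\le1$, with the initial data of $u^i$, and with $h_{\lambda,r}$ added to the input of $u^i$. If $\|\tilde u^1-\tilde u^2\|_{L^2(\Omega)}\le\lambda^{-6\sigma}$, then
\[
|\B_{a_1}-\B_{a_2}|\le r^{1/3}\quad\text{on }\mathcal U .
\]
\end{lem}

\begin{proof}
Otherwise there is a sequence of counterexamples with $K\to\infty$. Along it $\lambda\to\infty$, $r\to0$, and $u^1,u^2,1/r$ are slow. We may assume that both speeds converge in $C^{k-1}$. In Steps 1--3 we drop the index $i$. The smallness required of the test will not depend on $\sigma$ or on the sequence. Statements made in $D$ hold on its compact subsets.

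\emph{Step 1: expansion.} Let $P$ be the linearization of \eqref{eq} at $u$. Expand the solution formally as $u+\sum\eps^jv^{(j)}$. Each $v^{(j)}$ has zero initial data. Apart from the inputs, $Pv^{(j)}$ is a sum of products of a slow coefficient and at least two earlier terms, of which at most one carries a Laplacian. The $C^2$ norms of $v^{(1)},\dots,v^{(5)}$ are bounded by a power of $\lambda$ depending only on $n$. By Taylor's formula and \eqref{diff},
\begin{equation}\label{rem}
\Big\|\tilde u-u-\sum_{j\le5}\eps^jv^{(j)}\Big\|_{L^2(Q)}\le\eps^6\lambda^{C_0},\qquad C_0=C_0(n).
\end{equation}
Split each $v^{(j)}$ into terms multilinear in the sources of \eqref{input} and their conjugates. A term involves at most two of the three beams $h_1$, $h_2$, $\sum h_{3,\rho}$, unless $j=5$ and it is linear in each of them. We shall evaluate
\[
J(\rho')=\int_\Omega\tilde u\;\overline{h_{4,\rho'}} .
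\]

\emph{Step 2: terms with at most two beams.} Fix two indices $j,l\le3$. Let $\Lambda_d$ be the set of points $(z,m\zeta+m'\zeta')$ with integers $|m|+|m'|\le d$, where $(z,\zeta)\in\gamma_j$ if $m\ne0$ and $(z,\zeta')\in\gamma_l$ if $m'\ne0$. It contains the zero section. We claim that, over $D$, a term of degree $d\le5$ in these two beams has its wave front set in any prescribed neighbourhood of $\Lambda_d$, if the test is small enough.

The sources have their wave front sets near $\Lambda_1$. Products preserve the claim because $\Lambda_d+\Lambda_{d'}\subset\Lambda_{d+d'}$. By (a), points with $mm'\ne0$ lie over $z_*$, where $p(m\zeta_j+m'\zeta_l)=2mm'\la\zeta_j,\zeta_l\ra\ne0$. So the null points near $\Lambda_d$ are near the zero section or near a multiple of one of the two rays. Their forward rays stay near these sets, in the second case until they leave $D$ for good, by (b). Lemma \ref{lin}(ii) and induction prove the claim.

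Near $(t_+,x_4)$ the set $\Lambda_d$ is the zero section, while the detectors oscillate at a frequency comparable to $\lambda$. So these terms, and the slow function $u$, contribute $O(\lambda^{-\infty})$ to $J(\rho')$.

\emph{Step 3: trilinear terms.} Let $v_1,v_2,v_3$ be the linear waves produced by $h_1,h_2,h_{3,\rho}$. While the sources act, these waves have disjoint supports. Then they are given by Lemma \ref{lin}(i), and after time $t_*+\eps_1$ they are negligible in $D$. By (a), their pairwise products in $D$ are supported in $V$, up to negligible terms. The bilinear terms solve
\[
Pv_{jl}=(c^2)_u(v_j\Delta v_l+v_l\Delta v_j)+(\text{slow})\,v_jv_l .
\]
In $V$ the phase $\phi_j+\phi_l$ is not characteristic, so this equation is solved to all orders by division by $p$. By the energy estimate in $D$, up to a negligible term $v_{jl}$ is an oscillation with this phase, supported where $b_j$ and $b_l$ are, with leading part
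\[
(c^2)_u\,\frac{|d_x\phi_j|^2+|d_x\phi_l|^2}{p(d\phi_j+d\phi_l)}\,v_jv_l .
\]
Hence the trilinear term $v_{123}$ has a source with leading part $-\lambda^2\mathcal C\,v_1v_2v_3$, where $\mathcal C$ is \eqref{coef} evaluated at $u$ and the $d\phi_j$. It is bounded away from zero in $V$.

Let $P^*W=h_{4,\rho'}$ with $W=0$ near $t=T$. Then $W$ is supported in $D$, and in $V$ it is given by Lemma \ref{lin}(i). Thus
\begin{equation}\label{osc}
\int v_{123}\,\overline{h_{4,\rho'}}=\int Pv_{123}\,\overline W=\lambda^{-6}\int_V\mathcal A\,e^{i\lambda\Theta}+O(\lambda^{-\infty}).
\end{equation}
The amplitude $\mathcal A=-\mathcal Cb_1b_2b_3\overline{b_4}+O(\lambda^{-1+o(1)})$ is slow and supported within $Cr$ of the rays of both $\rho$ and $\rho'$. If some sources are replaced by their conjugates, the differential of the phase is bounded away from zero, because $\zeta_1,\zeta_2,\zeta_3$ are linearly independent. Those terms contribute $O(\lambda^{-\infty})$.

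Suppose that $|d\Theta|<r$ at a point of the support of $\mathcal A$. Then $p(\zeta+d\Phi)=O(r)$ at a point of the ray of $\rho$ within distance $Cr$. By \eqref{trans} this point is within $Cr$ of the reflection point, and it follows that $|\B_a(\rho)-\rho'|\le C_1r$. Integration by parts therefore shows that
\begin{equation}\label{far}
\text{\eqref{osc} is }O(\lambda^{-\infty})\quad\text{if }|\B_a(\rho)-\rho'|>C_1r .
\end{equation}
If $\rho'=\B_a(\rho)$, the reflection point is the only critical point of $\Theta$ in $V$. It is nondegenerate by \eqref{trans}, and $|\mathcal A|\ge1/C$ there. Stationary phase gives
\begin{equation}\label{near}
|\text{\eqref{osc}}|\ge C^{-1}\lambda^{-6-(n+1)/2}\quad\text{if }\rho'=\B_a(\rho).
\end{equation}
These estimates are uniform in $\rho$ and $\rho'$.

\emph{Step 4: comparison.} Fix $\rho\in Z_r$ and take $\rho'=\B_{a_1}(\rho)$. The other points of $Z_r$ are at distance at least $\sqrt r$ from $\rho$, so \eqref{far} applies to them. If $\sigma>C_0+n+7$, then \eqref{rem}, Step 2 and \eqref{near} give
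\[
|J(\rho')|\ge C^{-1}\eps^5\lambda^{-6-(n+1)/2}
\]
for $\tilde u^1$. The value for $\tilde u^2$ differs from it by $O(\eps^6)$. By \eqref{rem}, Step 2 and \eqref{far} for $\tilde u^2$, there must be $\tilde\rho\in Z_r$ with $|\B_{a_2}(\tilde\rho)-\B_{a_1}(\rho)|\le C_1r$.

Let $G=\B_{a_2}^{-1}\B_{a_1}-\mathrm{id}$. For small $\delta_1$ its Lipschitz constant on $\mathcal U$ is at most $1/4$. The lattice vector $\tilde\rho-\rho=G(\rho)+O(r)$ is then the same for neighbouring points of $Z_r$, and so for all of them. Translation by this vector maps the finite set $Z_r$ into itself, so the vector is zero. Thus $G=O(r)$ on $Z_r$ and $G=O(\sqrt r)$ on $\mathcal U$. This contradicts the choice of the sequence.
\end{proof}

\section{Observability from any open set for nonautonomous quasilinear wave equations}

\begin{thm}{\bf (Observation with one input)}\label{thm}
Let $M$ be closed and connected, of dimension $n\ge2$, and let $\omega\subset M$ be open and nonempty. Suppose that $c>0$ and $f$ are smooth and that \eqref{gnl} and \eqref{time} hold. Then there are an integer $l=l(n)$ and $\delta>0$ with the following property.

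For every integer $s\ge l$ and every $\eps_0>0$ there exist a real input $h\in C^s$, compactly supported in $\Omega$ with $\|h\|_{C^s}\le\eps_0$, an integer $m$ and $\theta\in(0,1)$ such that, for every $R>0$ and all smooth initial data with
\[
\|(\varphi_i,\psi_i)\|_{C^l}\le\delta,\qquad \|(\varphi_i,\psi_i)\|_{C^m}\le R\qquad(i=1,2),
\]
the solutions $u_1,u_2$ of \eqref{eq}--\eqref{ic} exist on $Q$ and satisfy
\[
\|(\varphi_1-\varphi_2,\psi_1-\psi_2)\|_{C^2\times C^1}\le C_R\,\|u_1-u_2\|_{L^2(\Omega)}^\theta .
\]
In particular, $u|_\Omega$ determines the initial data among all smooth data of $C^l$ norm at most $\delta$.
\end{thm}

We first recover the speed from finitely many reflection maps. Let $a_1,a_2$ be admissible and $w=a_1-a_2$. In the next two lemmas, rays, phases and the integrals $I_{t'}$ refer to $a=a_2$. For a finite family of tests put
\[
\E=\|w\|_{L^2(\Omega)}+\|w\|_{C^0(Q)}^2+\sum_{\text{tests}}\|\B_{a_1}-\B_{a_2}\|_{C^0(\mathcal U)} .
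\]
We write $F\approx G$ if $|F-G|\le C\E^\vartheta$, where $\vartheta$ depends only on $n$ and $k$ and tends to $1$ as $k\to\infty$. Homogeneous functions of $\zeta$ are compared on $|\xi|=1$. All the functions below are bounded in $C^{k-k_0}$ on fixed domains, with $k_0$ independent of $k$. By interpolation, a relation $\approx$ can therefore be differentiated a fixed number of times, and it is enough to check it in $L^2$.

\begin{lem}\label{local}
Suppose the family contains the two tests given by Lemma \ref{quad}(ii) at $z_*$. Then there is a vector field $X$ near $z_*$ such that, for positive $\zeta$,
\[
I_{t_-}(z,\zeta)\approx\zeta(X)\ \text{ near }(z_*,\zeta_3),\qquad I_{t_+}(z,\zeta)\approx\zeta(X)\ \text{ near }(z_*,\zeta_4).
\]
The neighbourhoods do not depend on $a_1,a_2$ if $\delta_1$ is small.
\end{lem}

\begin{proof}
By \eqref{dep} and Taylor's formula, $\partial_\mu\B|_{\mu=0}\approx0$. By \eqref{ham}, $\mathcal H\approx\text{const}$ on $\mathcal U$. Let
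\[
\mathsf R\zeta=\zeta-2\frac{\la\zeta,d\Phi\ra}{p(d\Phi)}\,d\Phi
\]
be the Lorentz reflection in $d\Phi(z)$. For $z$ near $z_*$ and $\zeta$ near the direction of $\zeta_3$, put $\nu=-p(d\Phi)/(2\la\zeta,d\Phi\ra)>0$. Then $\nu\zeta+d\Phi=\mathsf R(\nu\zeta)$ is null, so $(z,\nu\zeta)$ is the reflection point of some $\rho\in\mathcal U$. The integrals $I_{t'}$ are homogeneous of degree one. Dividing the expression for $\mathcal H$ in \eqref{action} by $\nu$, we obtain
\begin{equation}\label{func}
I_{t_-}(z,\zeta)-I_{t_+}(z,\mathsf R\zeta)\approx\alpha(z)\la\zeta,d\Phi\ra
\end{equation}
for some function $\alpha$. The second test gives the same relation with $\Phi',\mathsf R',\alpha'$. Apply it to $\mathsf L\zeta$, where $\mathsf L=\mathsf R'\mathsf R$, and subtract:
\begin{equation}\label{boost}
I_{t_-}(z,\zeta)-I_{t_-}(z,\mathsf L\zeta)\approx\text{a linear function of }\zeta .
\end{equation}

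For $z=z_*$ and $a=a_0$ we have $d\Phi=\zeta_4-\zeta_3$ and $d\Phi'=\zeta_4-\kappa\zeta_3$, so $\mathsf L\zeta_3=\kappa\zeta_3$. For nearby $z$ and $a$, the covectors $d\Phi,d\Phi'$ still span a Lorentzian plane. Choose positive null covectors $e_\pm$ in it, with $\la e_+,e_-\ra=1/2$ and $e_+$ near $\zeta_3$. Each reflection exchanges the two null lines. So $\mathsf Le_\pm=\tilde\kappa^{\pm1}e_\pm$ with $\tilde\kappa(z)$ near $\kappa>1$, and $\mathsf L$ is the identity on the orthogonal complement of the plane.

For $y$ in a small ball of this complement, with $|y|^2=-p(y)$, put
\[
A(y)=I_{t_-}(z,e_++y+|y|^2e_-).
\]
In this parametrization of null directions, the linear functions of $\zeta$ are exactly the polynomials $q_0+q_1\cdot y+q_2|y|^2$. By \eqref{boost}, $A(y)-\tilde\kappa A(y/\tilde\kappa)$ is $\approx$ such a polynomial. If $HA$ denotes the trace-free Hessian of $A$, it follows that
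\[
HA(y)\approx\tilde\kappa^{-1}HA(y/\tilde\kappa),\qquad \partial^3A(y)\approx\tilde\kappa^{-2}\partial^3A(y/\tilde\kappa).
\]
Taking suprema over the ball gives $HA\approx0$ and $\partial^3A\approx0$. Therefore
\[
A(y)\approx A(0)+\nabla A(0)\cdot y+\frac{\Delta A(0)}{2(n-1)}|y|^2 .
\]
The right side is a linear function of $\zeta$. It defines $X(z)$ and proves the first assertion.

Now \eqref{func} and the formula for $\mathsf R$ give $I_{t_+}(z,\zeta)-\zeta(X)\approx\alpha_1(z)\la\zeta,d\Phi\ra$ for $\zeta$ near $\zeta_4$. By the second test the same difference is $\approx\alpha_1'(z)\la\zeta,d\Phi'\ra$. An open part of the null cone spans the cotangent space, and $d\Phi,d\Phi'$ are independent. Hence $\alpha_1\approx0$.
\end{proof}

\begin{lem}\label{global}
There are a finite family of tests and a slab $S=\{|t-t_*|\le\eps_2\}\times M$ such that $w\approx0$ on $S$, for all admissible $a_1,a_2$.
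\end{lem}

\begin{proof}
Apply Lemma \ref{local} at every point of $\Sigma$. We obtain finitely many open sets $V_i'\Subset V_i$, with the $V_i'$ covering $\Sigma$, and vector fields $X_i$ on $V_i$. The two relations of that lemma hold with times $t_\pm^i$ on cones $\Gamma^i_\pm$, which we shrink so that they are good over $V_i\cap\Sigma$. We include a pair of tests, with index $0$, based at a point of $\Sigma\cap\Omega$ and with rays so short that they stay in $\Omega$. Since $w\approx0$ on compact subsets of $\Omega$, we have $X_0\approx0$.

Let $z\in\overline{V_i'}\cap\overline{V_j'}\cap\Sigma$. Apply Lemmas \ref{quad}(ii) and \ref{local} at $z$ with the cones $\Gamma_-^i,\Gamma_+^j$ and the times $t_-^i,t_+^j$. The resulting field $X'$ satisfies $\zeta(X')\approx I_{t_-^i}\approx\zeta(X_i)$ on an open cone, so $X'\approx X_i$. In the same way $X'\approx X_j$. After adding finitely many such tests we have $X_i\approx X_j$ on $V_i'\cap V_j'\cap S$, for a thin slab $S$. A partition of unity gives a field $X=X^0\partial_t+Y$ on $S$, with $Y$ tangent to $M$, such that $X\approx X_i$ on $V_i'\cap S$. For $S$ thin enough, $X\approx0$ over a fixed nonempty open set $\omega'\subset\omega$.

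Along positive rays $\frac d{dt}I_{t'}=w|\xi|$ and $\zeta(X)=-aX^0|\xi|+Y\cdot\xi$. Differentiating $I_{t_-^i}\approx\zeta(X)$ along the rays, with $e=\xi/|\xi|$, we get
\begin{equation}\label{gauge}
w\approx a\,e\cdot\nabla_eY+e\cdot(Y_t-a^2\nabla X^0)-aX^0_t-Xa .
\end{equation}
At each point of $S$ this holds for $e$ in a spherical cap of fixed size. Both sides are polynomials of degree at most two in $e$, so it holds on the whole sphere. Let $\mathcal KY$ be the trace-free symmetric part of $\nabla Y$. The spherical harmonics of degrees two and one in \eqref{gauge} give
\begin{equation}\label{kill}
\mathcal KY\approx0,\qquad Y_t\approx a^2\nabla X^0 .
\end{equation}

Integration by parts on $M$ gives
\[
2\|\mathcal KY\|_{L^2}^2=\|\nabla Y\|_{L^2}^2+\Big(1-\frac2n\Big)\|\operatorname{div}Y\|_{L^2}^2-\int_M\operatorname{Ric}(Y,Y).
\]
A conformal Killing field that vanishes on an open set vanishes on $M$: it is determined by its $2$-jet at a point if $n\ge3$, and it is holomorphic in isothermal coordinates if $n=2$. By Rellich's theorem it follows that
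\[
\|Y\|_{H^1(M)}\le C\big(\|\mathcal KY\|_{L^2(M)}+\|Y\|_{L^2(\omega')}\big).
\]
Hence $Y\approx0$ on $S$, and so $Y_t\approx0$. Then $\nabla X^0\approx0$ by \eqref{kill}, and $X^0\approx0$ because this holds over $\omega'$. Finally \eqref{gauge} gives $w\approx0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Take the tests of Lemma \ref{global}, each small enough for Lemma \ref{key}, and let $N$ be their number.

\emph{Step 1: from reflection maps to solutions.} Let $u_1,u_2$ be admissible solutions with the same input and with speeds $a_1,a_2$. Put
\[
v=u_1-u_2,\qquad \mathcal O=\|v\|_{L^2(\Omega)},\qquad \mathcal D=\sum_{\text{tests}}\|\B_{a_1}-\B_{a_2}\|_{C^0(\mathcal U)} .
\]
Since $c_u\ne0$, $|w|$ and $|v|$ are comparable. Lemma \ref{global} gives $v\approx0$ on $S$. Then \eqref{diff} with $t'=t_*$ gives $v\approx0$ on $Q$. We fix $k$ so large that the resulting exponent for $\|v\|_{C^2}$ is at least $3/4$:
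\[
\|v\|_{C^2(Q)}\le C\big(\mathcal O+\mathcal D+\|v\|_{C^0(Q)}^2\big)^{3/4}.
\]
Put $l=k+n+3$. By \eqref{tame} we can choose $\delta$ so that, for data and inputs of $C^l$ norm at most $\delta$, the solutions exist, are admissible, and are small enough for the last term to be absorbed. Then
\begin{equation}\label{red}
\|v\|_{C^2(Q)}\le C(\mathcal O+\mathcal D)^{3/4}.
\end{equation}

\emph{Step 2: the input.} Fix $\sigma>s$, and then $K\ge n$, so that Lemma \ref{key} holds for all the tests. Put
\[
m=K+n+3,\qquad b=K(m+1),\qquad \lambda_{q+1}=\lambda_q^{\,b},\qquad r_q=\lambda_q^{-1/K}.
\]
Let $H_q$ be the function \eqref{input} with parameters $\lambda_q,r_q$, for the test whose number is $q$ modulo $N$. We define
\[
h=\sum_{q\ge1}H_q .
\]
All terms are supported in one compact subset of $\Omega$, and $\|H_q\|_{C^j}\le C_j\lambda_q^{j-\sigma}$. Choose $\lambda_1\ge K^K$ so large that $\sum_q\|H_q\|_{C^s}\le\min(\delta,\eps_0)$.

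\emph{Step 3: from the observation to reflection maps.} Let $u_{i,q}$ be the smooth solution with the data $(\varphi_i,\psi_i)$ and the input $H_1+\dots+H_{q-1}$. By \eqref{tame}, for $q$ at least some $q_R$,
\[
\|u_{i,q}\|_{C^K}\le C(R+\lambda_{q-1}^m)\le\lambda_{q-1}^{m+1}=\lambda_q^{1/K}.
\]
By \eqref{diff}, $\|u_i-u_{i,q}\|_{L^2(Q)}\le C\lambda_q^{-\sigma}$. Increasing $q_R$, and interpolating with the $C^k$ bound, we get
\begin{equation}\label{tail}
\|u_i-u_{i,q+1}\|_{L^2(Q)}\le\tfrac14\lambda_q^{-6\sigma},\qquad \|u_i-u_{i,q}\|_{C^5(Q)}\le\lambda_q^{-1}.
\end{equation}
Suppose that $q\ge q_R$ and
\begin{equation}\label{choice}
\mathcal O\le\tfrac12\lambda_q^{-6\sigma}.
\end{equation}
Then Lemma \ref{key} applies with $u^i=u_{i,q}$ and $\tilde u^i=u_{i,q+1}$. Together with \eqref{dep} and \eqref{tail}, it gives
\[
\|\B_{a_1}-\B_{a_2}\|_{C^0(\mathcal U)}\le C\lambda_q^{-1/(3K)}
\]
for the test used in $H_q$.

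If $\mathcal O=0$, we let $q\to\infty$ and get $\mathcal D=0$. If $\mathcal O>0$ is small in terms of $R$, the largest $q$ satisfying \eqref{choice} exceeds $q_R+N$. The indices $q-N+1,\dots,q$ cover all the tests, and $\lambda_{q+1}^{-6\sigma}<2\mathcal O$. Hence
\[
\mathcal D\le C\lambda_{q+1}^{-1/(3Kb^N)}\le C\mathcal O^{\theta_0},\qquad\theta_0=\frac1{18\sigma Kb^N}.
\]
With \eqref{red} this proves the estimate for $\theta=3\theta_0/4$. For the remaining values of $\mathcal O$ it holds with a larger $C_R$, because the data are bounded.
\end{proof}

\section{Remarks}

\begin{rem}\label{noinput}
The input cannot be omitted. Take the sphere and the set $\omega$ of Section 2, with $c=c(u)$, $c(0)=1$ and $f=h=0$. Let $\lambda=m$, let $v^{(1)}$ be \eqref{sphere}, and fix an integer $J$. Define $v^{(2)},\dots,v^{(J)}$ as in Step 1 of the proof of Lemma \ref{key}, starting from time $-1$ and multiplying their sources by a cutoff that vanishes near $t=-1$ and equals $1$ for $t\ge0$. Let $u$ be the solution with the data of $\sum_{j\le J}\eps^jv^{(j)}$ at $t=0$, where $\eps=m^{-\sigma}$. Let $\tilde u$ be its rotation by $\pi/m$ in the $(x_1,x_2)$ plane.

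By Lemma \ref{lin}(ii) and induction, $\WF(v^{(j)})$ lies in the zero section away from the circle. Each $v^{(j)}$ is invariant under rotation by $2\pi/m$. So its difference with its rotation by $\pi/m$ contains only angular frequencies of modulus at least $m$, and is negligible in $\Omega$. For large $\sigma$ we obtain $\|u-\tilde u\|_{L^2(\Omega)}=O(\eps^J)$, while the data differ by at least $\eps$ and are small in any prescribed $C^j$ norm. Since $J$ is arbitrary, \eqref{main} fails for every $\theta$ and every $T$.
\end{rem}

\begin{rem}
Condition \eqref{time} was used only in Lemma \ref{quad}(i). It can be replaced by the requirement that some slice $\{t_*\}\times M$ lie in both the chronological future and the chronological past of $\Omega$. This slice plays the part of the intermediate time in \cite{GW} at which the whole state is recovered.
\end{rem}

\begin{rem}
Theorem \ref{thm} also holds near any smooth solution $\bar u$ on $Q$ with $h=0$, however large, if $c_u(t,x,\bar u)\ne0$ and \eqref{time} holds for $c(t,x,\bar u)$. Indeed, $u-\bar u$ solves an equation of the form \eqref{eq} that satisfies \eqref{gnl}. That equation is in general nonautonomous, even when the original one is autonomous.
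\end{rem}

\begin{rem}
The exponent $\theta$ is small and not explicit, and the a priori bound on the data involves many more derivatives than the input has. We have not treated manifolds with boundary, speeds depending on derivatives of $u$, or pairs of solutions that are far from each other.
\end{rem}

\end{document}
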